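# When Policy Gradient Algorithms Smooth the Deterministic Return Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Bolland, Louppe and Ernst (2023) proved that the return of an affine Gaussian policy is a continuation in which the parameters of a deterministic policy are redrawn at every time step. This continuation is not an average of the function being optimized, so it does not by itself imply any smoothing. We strengthen the result to a single draw per episode. First, in any Markov decision process, the return of any policy equals that of a random deterministic policy whose covariance is within factors $1-\gamma$ and $1/(1-\gamma)$ of the covariance of the action noise. Both factors are optimal. Second, on finite state spaces, this gives an exact average of the deterministic return for nonlinear and non-Gaussian policies, under an interpolation condition that is necessary in the affine case. On arbitrary state spaces, we determine up to a constant the worst-case distance between the return of a Gaussian policy and the Gaussian convolution of the deterministic return. Finally, in the finite case, we derive a parabolic equation for the return and prove that the noise removes shallow local optima.

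## 1 Introduction

Many control problems are solved by adjusting the parameters of a policy with gradient ascent on its return. The controller that is finally deployed is often deterministic, but the policy is made stochastic during learning, and this noise is believed to help local search get past poor optima. Justifying this belief takes two steps. One must relate the noisy objective to the deterministic one, and then show that the relation is a smoothing.

Bolland et al. (2023) took the first step. Their main theorem states that redrawing the parameters of a policy at each time step gives the return of another policy, called its mirror policy. In particular, under a rank condition, an affine Gaussian policy is a mirror policy of its mean. They leave the nonlinear and non-Gaussian cases open, and they argue informally that local optima tend to disappear. There is an obstacle to making this argument rigorous. A classical continuation averages the objective over perturbed parameters (Mobahi and Fisher, 2015; Nesterov and Spokoiny, 2017), and redrawing at each step does not. As we will see, all deterministic policies of a class may have zero return while all Gaussian policies have positive return.

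Several works bear on the second step. Salimans et al. (2017) compared action noise and parameter noise qualitatively. Montenegro et al. (2024) proved under Lipschitz assumptions that both objectives are close to the deterministic return when the noise is small, and asked whether enough noise can smooth or eliminate local optima. Wang et al. (2024) obtained a heat equation for a surrogate objective, defined at one state with the action-value function held fixed. They note that their conclusion on local maxima does not carry over to the full gradient. Zhang and Zou (2026) analyzed the escape from a local maximum in a two-peak model where the noisy objective is taken to be a Gaussian convolution. None of these works identifies the return of a stochastic policy with a smoothing of the deterministic return.

A separate literature writes a stochastic policy as a mixture of deterministic ones. Feinberg and Rothblum (2012) studied such splittings in Borel spaces, and Dufour and Prieto-Rumeau (2025) showed that finite mixtures can match finitely many criteria. For finite state and action spaces, a mixture with determinant weights follows directly from Lemma 3.2 of Attia and Oliu-Barton (2019); see also Müller and Montúfar (2022). We use these weights and claim no novelty for the existence of a mixture. Existence is not enough for our purpose, since a mixture may be degenerate or much wider than the noise.

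In this work, we make three contributions. First, we bound the covariance of the determinant mixture from both sides, with optimal constants that do not depend on the number of states. Second, we determine when the mixture is a continuation in parameter space. The answer is exact on finite state spaces and holds with an optimal error on general ones. Third, we deduce how the variance changes the local optima of the return. To our knowledge, these results are new.

Section 2 fixes the notation, and Section 3 distinguishes the two kinds of continuation. The main theorems are stated in Section 4 and applied in Section 5. Section 6 concludes. Appendix A contains the proofs, and Appendix B contains the examples that show optimality.

## 2 Theoretical Background

This section introduces the decision processes and the policies that we study.

### 2.1 Markov Decision Processes

A Markov decision process (MDP) has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, an initial distribution $p_0$, a transition kernel $p$, a bounded measurable reward $\rho$, and a discount factor $\gamma\in(0,1)$. We write $\Delta=\sup\rho-\inf\rho$. No continuity is assumed.

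A policy $\eta$ draws $a_t$ given the history $h_t=(s_0,a_0,\dots,s_t)$. Its return is
$$J(\eta)=\mathbb E\sum_{t\ge0}\gamma^t\rho(s_t,a_t).$$
A Markov policy $\pi$ uses only $s_t$, and $V^\pi(s)$ denotes its return from the state $s$. A deterministic policy is a table $x=(x_s)_{s\in\mathcal S}$ of actions, and $F(x)$ denotes its return.

The discounted occupancy measure $\sum_t\gamma^t\,\mathbb P((s_t,a_t)\in\cdot)$ of $\eta$ disintegrates as $\nu(ds)\pi(da|s)$. We call $\pi$ the *Markov projection* of $\eta$, and take $\pi=\eta$ if $\eta$ is Markov. It is classical that $J(\pi)=J(\eta)$ (Borkar, 1988). Indeed, if $P_\pi$ is the state transition kernel of $\pi$, the state occupancies of both policies solve $\nu=p_0+\gamma\nu P_\pi$, which has a unique finite solution.

### 2.2 Direct Policy Optimization

**Problem statement.** Let $\mathcal A=\mathbb R^{d_{\mathcal A}}$ and let $\mu_\theta$ be a deterministic policy, continuous in $\theta\in\mathbb R^{d_\Theta}$. We wish to maximize $f(\theta)=J(\mu_\theta)$. Policy-gradient algorithms instead ascend the return of a stochastic policy with mean $\mu_\theta$, typically $\mathcal N(\mu_\theta(s),\Sigma(s))$.

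**Interpolating Policies.** If $\mathcal S$ is finite, let $N=|\mathcal S|d_{\mathcal A}$ and $m(\theta)=(\mu_\theta(s))_s\in\mathbb R^N$. The policy is *interpolating* if $m$ is onto. We write $M$ for the Jacobian of $m$, $M^+$ for its pseudoinverse, and $\Sigma$ for the block-diagonal matrix with blocks $\Sigma(s)$. A neural network with a linear output layer is interpolating if, for some hidden weights, it maps the states to linearly independent features. At such weights, $M$ has rank $N$.

## 3 Continuations of the Return

We now recall the result of Bolland et al. (2023) and define the stronger property that we seek.

### 3.1 One Draw per Time Step

Let $q(\cdot|\theta,\Lambda(h))$ be a distribution with mean $\theta$ and covariance $\Lambda(h)$. Let $f^q_\Lambda(\theta)$ be the return of an agent that draws $\theta_t\sim q(\cdot|\theta,\Lambda(h_t))$ and then $a_t\sim\eta_{\theta_t}(\cdot|h_t)$ at every step. Their Theorem 1 states that
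$$f^q_\Lambda(\theta)=J(\eta'_\theta),\qquad \eta'_\theta(\cdot|h)=\mathbb E_{\theta'\sim q(\cdot|\theta,\Lambda(h))}\,\eta_{\theta'}(\cdot|h).\tag{1}$$
For an affine deterministic policy and a Gaussian $q$, the mirror policy $\eta'_\theta$ is Gaussian with covariance $\nabla_\theta\mu_\theta(s)^T\Lambda(h)\nabla_\theta\mu_\theta(s)$.

### 3.2 One Draw per Episode

**Definition 1.** *A proper continuation of $f$ is a function $\theta\mapsto\mathbb E_{\theta'\sim\kappa_\theta}f(\theta')$, where each $\kappa_\theta$ is a distribution over parameters.*

We obtain proper continuations by first drawing a table and then finding a parameter that represents it.

**Definition 2.** *A static mixture is a probability measure $Q$ on $\mathcal A^{\mathcal S}$ with the product $\sigma$-algebra. Its return $J(Q)$ is that of the following agent. On first entering a state $s$, it draws $x_s$ from the conditional law under $Q$ given the entries already drawn. It plays $x_s$ at this visit and at all later visits to $s$.*

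We require these conditional laws to be measurable in the visited states and drawn entries. If $\mathcal S$ is countable, then $J(Q)=\int F\,dQ$. To see this, fix a state sequence with set of visited states $T$, and let $Q_T$ be the marginal of $Q$ on $T$. Whether the table is drawn in advance or on demand, this sequence and its entries have the law $p_0(s_0)\prod_i p(s_{i+1}|s_i,x_{s_i})\,Q_T(dx)$. On uncountable spaces, drawing on demand avoids requiring the whole table to be measurable.

## 4 Static Mixtures and Proper Continuations

This section constructs a static mixture for every policy, bounds its spread, and transfers it to parameter space.

### 4.1 Closed Form and Spread of the Mixture

Fix a Markov policy $\pi$ and a finite set $T\subseteq\mathcal S$. Let $t_T=\inf\{t\ge1:s_t\in T\}$, with the convention $\gamma^\infty=0$. For $x\in\mathcal A^T$, define the $T\times T$ matrix
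$$K_T(x)_{ss'}=\mathbb E^\pi\left[\gamma^{t_T}\mathbf 1\{s_{t_T}=s'\}\mid s_0=s,\ a_0=x_s\right].$$
Let $\bar K_T$ be its mean under $\pi_T=\bigotimes_{s\in T}\pi(\cdot|s)$, and set
$$Q_T(dx)=w_T(x)\,\pi_T(dx),\qquad w_T(x)=\frac{\det(I-K_T(x))}{\det(I-\bar K_T)}.\tag{2}$$
If $\mathcal S$ is finite, $K_{\mathcal S}(x)$ is $\gamma$ times the transition matrix of $x$.

**Theorem 1.** *Consider any MDP and any policy $\eta$, with Markov projection $\pi$. The measures (2) are the marginals of a static mixture $Q$ with the following properties.*

1. *$J(Q)=J(\eta)$.*
2. *For every state $s$, $\ (1-\gamma)\,\pi(\cdot|s)\le Q_{\{s\}}\le\pi(\cdot|s)/(1-\gamma)$.*
3. *For every finite $T$ and all real functions $\xi_s$ with finite variances $v_s$ under $\pi(\cdot|s)$,*
$$(1-\gamma)\sum_{s\in T}v_s\ \le\ \operatorname{Var}_Q\Big(\sum_{s\in T}\xi_s(x_s)\Big)\ \le\ \frac1{1-\gamma}\sum_{s\in T}v_s.\tag{3}$$

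*None of these four constants can be improved, even by choosing another mixture that satisfies item 1.*

The main content is (3). The weight $w_T$ couples the states and can vary by a factor exponential in $|T|$. Nevertheless, in every direction of the space of tables, the mixture has the variance of the action noise up to a factor $1/(1-\gamma)$. The policy may be nonlinear, non-Gaussian and history-dependent. Treating parameters as actions gives the following strengthening of (1).

**Property 4.1.** *Let $\pi_\theta$ be any Markov original policy, $q$ any continuation distribution, and $\Lambda$ any bounded covariance function. There is a static mixture of parameters $(\theta_s)_{s\in\mathcal S}$ such that playing $\pi_{\theta_s}(\cdot|s)$ in each state $s$ has return $f_\Lambda^q(\theta)=J(\eta'_\theta)$. For every finite $T$,*
$$(1-\gamma)\operatorname{diag}(\bar\Lambda(s))_{s\in T}\ \preceq\ \operatorname{Cov}\big((\theta_s)_{s\in T}\big)\ \preceq\ \frac{1}{1-\gamma}\operatorname{diag}(\bar\Lambda(s))_{s\in T},$$
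*where $\bar\Lambda(s)$ is the discounted average of $\Lambda(h)$ over the histories ending in $s$.*

If no state can recur, for instance when the states are the histories, then $K_T(x)$ is nilpotent and $w_T=1$. The entries are independent, and we recover (1). Theorem 1 therefore goes beyond (1) when states recur. Section 4.3 gives a complementary result for spaces where they rarely do.

### 4.2 Exact Continuations on Finite State Spaces

**Theorem 2.** *Let $\mathcal S$ be finite.*

1. *Suppose that $\mu_\theta$ is interpolating. Let $\pi_\theta$ be any Markov policy with means $\mu_\theta(s)$ and covariances $\Sigma(s)$, which may depend on $\theta$. In every MDP, there are distributions $\kappa_\theta$ such that*
$$J(\pi_\theta)=\mathbb E_{\theta'\sim\kappa_\theta}f(\theta').$$
*If $m$ is $C^1$ and $M$ has rank $N$ at $\theta$, then $\kappa_\theta$ converges weakly to the point mass at $\theta$ as $\Sigma\to0$. If $m$ is affine, then*
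$$(1-\gamma)\Lambda\preceq\operatorname{Cov}(\kappa_\theta)\preceq\frac{\Lambda}{1-\gamma},\qquad\Lambda=M^+\Sigma(M^+)^T.\tag{4}$$
2. *Suppose that the image of $m$ is not dense in $\mathbb R^N$. There is an MDP on $\mathcal S$ in which $f$ is identically zero and every nondegenerate Gaussian policy has positive return.*

When the image of $m$ is closed, as it is for affine policies, the two cases are exhaustive. The return of a nondegenerate Gaussian policy is then a proper continuation in every MDP if and only if the policy is interpolating. Note that $M\Lambda M^T=\Sigma$, so the matrix $\Lambda$ in (4) also produces the covariances $\Sigma(s)$ in (1).

### 4.3 Gaussian Continuations on General State Spaces

With finitely many parameters, an affine policy cannot interpolate infinitely many states. We show that an approximate result holds instead, with an ordinary Gaussian kernel.

Fix $\theta$ and a constant matrix $\Lambda\succeq0$. Assume that, for a measurable matrix function $B$,
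$$\mu_{\theta+\Lambda^{1/2}\zeta}(s)=\mu_\theta(s)+B(s)\zeta\quad\text{for all }\zeta,\qquad \Sigma(s)=B(s)B(s)^T\succ0.\tag{5}$$
This covers affine policies, as well as neural networks whose linear output layer is perturbed. Let $\pi_\theta(\cdot|s)=\mathcal N(\mu_\theta(s),\Sigma(s))$ be the mirror policy. The normalized features $\psi(s)=\Sigma(s)^{-1/2}B(s)$ have orthonormal rows. We define their *coherence* as
$$\lambda=\sup_{s,a}\Big\|\int\psi(s')^T\psi(s')\,p(ds'|s,a)\Big\|_{\rm op}\in(0,1].$$

**Theorem 3.** *In every MDP, under (5),*
$$\Big|J(\pi_\theta)-\mathbb E_{\theta'\sim\mathcal N(\theta,\Lambda)}f(\theta')\Big|\ \le\ \frac{2\Delta}{1-\gamma}\min\Big\{1,\frac{\sqrt{d_{\mathcal A}\lambda}}{1-\gamma}\Big\}.\tag{6}$$
*Conversely, for all $\gamma\in[1/2,1)$, $d_{\mathcal A}\ge1$ and $\lambda\in(0,1]$, there are an MDP with $\Delta=1$ and an affine policy of coherence at most $\lambda$ for which the left side is at least $1/256$ times the right side.*

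Unlike the bounds of Montenegro et al. (2024), (6) needs no Lipschitz assumption and is unchanged when $\Lambda$ is rescaled. It thus applies at the large noise levels used for smoothing.

As an example, let $\mathcal S$ be a torus whose transition densities, relative to the uniform probability, are at most $C$. Let each action coordinate be a linear combination of $n$ orthogonal Fourier features, taken in sine and cosine pairs, and let $\Lambda$ be isotropic. Then $\Sigma(s)$ is constant and $\lambda\le C/n$. The usual policy-gradient objective is therefore within $O(n^{-1/2})$ of the Gaussian convolution of $f$, uniformly in $\theta$ and in the noise level.

## 5 Implicit Smoothing of the Deterministic Return

We now study the objective that a Gaussian policy-gradient algorithm ascends. Throughout this section, $\mathcal S$ is finite and $\Sigma\succ0$ is fixed. Let $U(y,\tau)$ be the return of the policy $\mathcal N(y_s,\tau\Sigma(s))$, and let $u(\theta,\tau)=U(m(\theta),\tau)$. Write $D(x)=\det(I-K_{\mathcal S}(x))$, and let $\varphi_\tau$ be the density of $\mathcal N(0,\tau\Sigma)$. Theorem 1 gives
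$$U(\cdot,\tau)=\frac{(DF)*\varphi_\tau}{W(\cdot,\tau)},\qquad W(\cdot,\tau)=D*\varphi_\tau.\tag{7}$$

### 5.1 Variance and Entropy Regularization

**Property 5.1.** *Let $m$ be $C^2$, let $M$ have rank $N$ at $\theta$, and let $\tau>0$. With $\Lambda$ as in (4),*
$$\partial_\tau u=\tfrac12\operatorname{tr}(\Lambda\nabla^2_\theta u)+b^T\nabla_\theta u,\tag{8}$$
*where $b=M^+(\Sigma\nabla_y\log W-c/2)$ and $c_i=\operatorname{tr}(\Lambda\nabla^2m_i)$. Moreover, $(\theta,\tau)$ is not a local maximum of $u$, unless $u$ is constant.*

The drift term vanishes at stationary points. To first order, increasing the variance can therefore neither raise a local maximum in $\theta$ nor deepen a local minimum. Under the rank condition, this extends the heat equation and maximum principle of Wang et al. (2024) from their one-state surrogate to the return itself.

Equation (8) also makes the role of entropy regularization exact. If $\Sigma(s)$ does not depend on $s$, an entropy bonus of weight $\alpha$ adds $\frac{\alpha d_{\mathcal A}}{2(1-\gamma)}\log\tau$ to $u$, up to a constant. At any full-rank stationary point $(\theta,\tau)$ of the regularized objective, (8) becomes
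$$\operatorname{tr}(\tau\Lambda\nabla^2_\theta u)=-\frac{\alpha d_{\mathcal A}}{1-\gamma}.$$
The weight $\alpha$ thus fixes the product of the variance and the curvature of the smoothed return.

### 5.2 Removal of Local Optima

Suppose that the deterministic return is a smooth trend plus a bounded perturbation. The perturbation may be discontinuous and may create any number of local maxima.

**Property 5.2.** *Let $\Sigma=I$ and $\tau=\sigma^2$. Suppose that $|F-G|\le\delta$ on $\mathbb R^N$, where $\nabla G$ is $L$-Lipschitz, and set*
$$\varepsilon=\frac{\delta}{\sigma\sqrt{1-\gamma}}+\frac{LN\sigma}{1-\gamma}.$$
*At every $y$ with $\|\nabla G(y)\|>\varepsilon$,*
$$\nabla G(y)^T\nabla_yU(y,\sigma^2)\ \ge\ (1-\gamma)\,\|\nabla G(y)\|\,\big(\|\nabla G(y)\|-\varepsilon\big)>0.$$

Wherever the slope of the trend exceeds $\varepsilon$, the gradient of $U$ ascends the trend and no stationary point remains. There is then no stationary point in $\theta$ either, provided that $M$ has rank $N$. For $\delta,L>0$, the best choice of $\sigma$ gives $\varepsilon=2\sqrt{\delta LN}\,(1-\gamma)^{-3/4}$.

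Estimates of this type are known for ordinary Gaussian smoothing (Berahas et al., 2022). The lower bound in (3) carries them over to action noise. This gives a partial answer to the question of Montenegro et al. (2024), under a hypothesis on the deterministic return alone.

## 6 Conclusion

We have replaced the per-step perturbation of Bolland et al. (2023) by a perturbation drawn once per episode, at an optimal cost in covariance. For interpolating policies on finite state spaces, the policy-gradient objective is exactly an average of the deterministic return, without affine or Gaussian assumptions. On general state spaces, the Gaussian objective is a Gaussian convolution up to an error of optimal order.

Some limits remain. The exact kernel depends on the dynamics and need not be centered, which Appendix B shows to be unavoidable. Theorem 3 compares values rather than gradients, requires the perturbation to act linearly, and is informative only when transitions spread the features. Finally, we prove the removal of shallow local optima, not convergence to a global optimum.

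## A Theoretical Results on Static Mixtures

We use two elementary facts.

**(P)** If a nonnegative square matrix $K$ has row sums at most $\gamma$, its spectral radius is at most $\gamma$. Hence $\det(zI-K)$ is positive for $z>\gamma$ and nonnegative for $z=\gamma$. This applies to $K_T(x)$, to $\bar K_T$, and to their principal submatrices.

**(L)** If each row $s$ of a bounded matrix depends only on $x_s$, then averaging its determinant over $x_s$ amounts to averaging that row.

Empty determinants equal one.

### Theorem 1 (return and spread of the mixture)

**Proof.** By (P) and (L), $w_T$ is a positive bounded probability density. It is jointly measurable in $x$ and the elements of $T$, since it is built from measurable kernels and the diagonal of $\mathcal S\times\mathcal S$ is Borel.

*Consistency.* Let $z\notin T$, $T'=T\cup\{z\}$ and $x\in\mathcal A^T$. Put $E=\int K_{T'}(x,a)\,\pi(da|z)$. The entry $E_{zz}$ does not depend on $x$. Decomposing an excursion from $T$ according to its visits to $z$ gives
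$$K_T(x)=E_{TT}+E_{Tz}(1-E_{zz})^{-1}E_{zT}.$$
By (L) and the Schur complement formula,
$$\int\det(I-K_{T'}(x,a))\,\pi(da|z)=\det(I-E)=(1-E_{zz})\det(I-K_T(x)).$$
Dividing this identity by its average over $x$ yields $\int w_{T'}(x,a)\,\pi(da|z)=w_T(x)$. Kolmogorov's extension theorem then provides $Q$. The conditional density of $x_z$ given $x$, relative to $\pi(\cdot|z)$, is $w_{T'}/w_T$.

*Return.* Let $\pi[x]$ be the policy that plays $x$ on $T$ and follows $\pi$ elsewhere. Let $r(s,a)$ be the expected discounted reward collected before time $t_{T'}$, starting from $(s,a)$. For $x'=(x,a)$, the restriction of $V^{\pi[x']}$ to $T'$ solves
$$(I-K_{T'}(x'))V=(r(s,x'_s))_{s\in T'}.$$
The restriction of $V^{\pi[x]}$ solves the same system with equation $z$ averaged over $a$. Applying (L) to the numerator in Cramer's rule gives
$$\int w_{T'}(x,a)\,V^{\pi[x,a]}(z)\,\pi(da|z)=w_T(x)\,V^{\pi[x]}(z).\tag{9}$$
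Now run the agent of Definition 2, and let $x^t$ collect the entries drawn strictly before time $t$. Then
$$\mathbb E\,V^{\pi[x^t]}(s_t)=\mathbb E\,V^{\pi[x^{t+1}]}(s_t)=\mathbb E\big[\rho(s_t,a_t)+\gamma V^{\pi[x^{t+1}]}(s_{t+1})\big].$$
The first equality follows from (9) when $s_t$ is new, and from $x^{t+1}=x^t$ otherwise. The second is the Bellman equation, since $\pi[x^{t+1}]$ plays $a_t$ at $s_t$. Multiplying by $\gamma^t$ and summing gives $J(\pi)=J(Q)$, because the values are bounded. This proves item 1.

*Marginals.* Let $n_s=\mathbb E^\pi[\sum_t\gamma^t\mathbf 1\{s_t=s\}\mid s_0=s]$, so that $1\le n_s\le1/(1-\gamma)$. Summing over the successive visits to any finite $T\ni s$ gives
$$n_s=\sum_{j\ge0}(\bar K_T^j)_{ss}=\big((I-\bar K_T)^{-1}\big)_{ss}.\tag{10}$$
In particular, $w_{\{s\}}(a)=n_s(1-K_{\{s\}}(a))$ lies in $[(1-\gamma)n_s,\,n_s]$, which proves item 2.

For item 3, put $X=\sum_{s\in T}\xi_s(x_s)$. We prove the stronger bounds
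$$(1-\gamma)\sum_sn_sv_s\le\operatorname{Var}_QX\le\sum_sn_sv_s.\tag{11}$$
The argument uses two classical expansions of the determinant, which underlie random spanning forests and loop measures (Wilson, 1996; Le Jan, 2011). We drop the subscript $T$ from $K_T$.

*Lower bound.* Write $I-K=(1-\gamma)I+(\gamma I-K)$ and expand in principal minors:
$$\det(I-K(x))=\sum_{R\subseteq T}(1-\gamma)^{|R|}\det\big[(\gamma I-K(x))_{T\setminus R}\big].$$
Each term is nonnegative by (P) and does not depend on $(x_s)_{s\in R}$. Thus $Q_T=\sum_R\beta_RQ^R$ is a mixture of probability measures, with weights
$$\beta_R=\frac{(1-\gamma)^{|R|}\det[(\gamma I-\bar K)_{T\setminus R}]}{\det(I-\bar K)}.$$
Under $Q^R$, the entries in $R$ have laws $\pi(\cdot|s)$ and are independent of each other and of the remaining entries. The law of total variance therefore gives
$$\operatorname{Var}_QX\ge\sum_R\beta_R\sum_{s\in R}v_s.$$
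The same expansion on $T\setminus\{s\}$, followed by the cofactor formula and (10), gives
$$\sum_{R\ni s}\beta_R=(1-\gamma)\frac{\det[(I-\bar K)_{T\setminus\{s\}}]}{\det(I-\bar K)}=(1-\gamma)n_s.$$
This proves the lower bound in (11).

*Upper bound.* Since $w_T$ is bounded, truncation reduces the claim to bounded functions $\xi_s$. For real $z$, let $\ell_s(z)=\log\int e^{z\xi_s(a)}\pi(da|s)$, so that $\ell_s''(0)=v_s$. Let $K_z$ be the mean of $K(x)$ when each $x_s$ has the tilted law $e^{z\xi_s(a)-\ell_s(z)}\pi(da|s)$. By (L),
$$\log\mathbb E_Qe^{zX}=\sum_s\ell_s(z)+\log\det(I-K_z)-\log\det(I-\bar K).\tag{12}$$
The row sums of $K_z$ are at most $\gamma$, so
$$\log\det(I-K_z)=-\sum_{j\ge1}\frac{\operatorname{tr}K_z^j}{j}=-\sum_{j\ge1}\frac1j\sum_{s_1,\dots,s_j\in T}\ \prod_{i=1}^j(K_z)_{s_is_{i+1}},$$
where $s_{j+1}=s_1$. The first two derivatives of $\operatorname{tr}K_z^j$ are $O(j^2\gamma^j)$, uniformly near $z=0$. We may therefore differentiate twice term by term.

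Let $\omega(z)$ be one of the products. It is either identically zero or everywhere positive. In the latter case, $\log\omega+\sum_i\ell_{s_i}$ is a sum of logarithms of Laplace transforms of positive measures, and is thus convex. In both cases,
$$\omega''(0)\ge-\omega(0)\sum_{i=1}^jv_{s_i},$$
where we used $\omega''\ge\omega\cdot(\log\omega)''$ in the positive case. Summing over the loops, and using their cyclic symmetry and (10),
$$\frac{d^2}{dz^2}\log\det(I-K_z)\Big|_{z=0}\le\sum_{j\ge1}\sum_sv_s(\bar K^j)_{ss}=\sum_s(n_s-1)v_s.$$
The second derivative of (12) at zero is $\operatorname{Var}_QX$, which proves the upper bound in (11). The optimality of the constants is shown in Appendix B.1. $\square$

### Property 4.1 (one parameter draw per state)

**Proof.** Consider the MDP whose actions are parameters $\theta'$, with transitions $\int p(\cdot|s,a)\,\pi_{\theta'}(da|s)$ and rewards $\int\rho(s,a)\,\pi_{\theta'}(da|s)$. Given its own past, the process $(s_t,\theta_t)$ of Section 3.1 follows these transitions. It is therefore generated by a history-dependent policy of this MDP, with return $f^q_\Lambda(\theta)$.

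The Markov projection of this policy at $s$ is the average of $q(\cdot|\theta,\Lambda(h))$ under the discounted law of the original histories ending in $s$. All these distributions have mean $\theta$, so their average has covariance $\bar\Lambda(s)$. We conclude by Theorem 1, with linear functions $\xi_s$. $\square$

### Theorem 2 (exact continuations)

**Proof.** A Borel subset of a product of Polish spaces with $\sigma$-compact sections admits a Borel selection (Kechris, 1995, Theorem 18.18). Applying this to the closed set $\{(x,\theta'):m(\theta')=x\}$ gives a Borel map $\iota$ with $m(\iota(x))=x$ for all $x$. Let $Q$ be the mixture of Theorem 1 for $\pi_\theta$, and let $\kappa_\theta$ be its image under $\iota$. Since $f\circ\iota=F$,
$$\int f\,d\kappa_\theta=\int F\,dQ=J(\pi_\theta).$$

If $m$ is $C^1$ and $M$ has rank $N$ at $\theta$, the implicit function theorem lets us choose $\iota$ continuous near $m(\theta)$, with $\iota(m(\theta))=\theta$. Item 2 of Theorem 1 gives $\mathbb E_Q\|x-m(\theta)\|^2\le\operatorname{tr}\Sigma/(1-\gamma)$, and the weak convergence follows.

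If $m$ is affine, take $\iota(x)=\theta+M^+(x-m(\theta))$. With linear functions $\xi_s$, (3) reads $(1-\gamma)\Sigma\preceq\operatorname{Cov}_Q(x)\preceq\Sigma/(1-\gamma)$, which gives (4). Item 2 of Theorem 2 is shown in Appendix B.2. $\square$

### Theorem 3 (distance to the Gaussian convolution)

**Proof.** Write $d=d_{\mathcal A}$ and $a_t=\mu_\theta(s_t)+\Sigma(s_t)^{1/2}z_t$. Let $P'$ be the trajectory law of $\pi_\theta$. Under $P'$, the law of $z_t$ given $h_t$ is $\mathcal N(0,I)$. Let $P$ be the trajectory law when $\zeta\sim\mathcal N(0,I)$ is drawn once and $z_t=\psi(s_t)\zeta$. The return under $P$ is the convolution in (6). We compare the two laws by filtering the parameter noise, a device also used by van Hoof et al. (2017).

*Conditional laws under $P$.* Let $\Pi_t$ be the orthogonal projector onto the span of the rows of $\psi(s_0),\dots,\psi(s_{t-1})$, and let $y_t=\Pi_t\zeta$. Both are functions of $(h_{t-1},a_{t-1})$, and both vanish for $t=0$.

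By induction, the law of $\zeta$ given $h_t$ is $\mathcal N(y_t,I-\Pi_t)$. Indeed, each action is a linear observation of $\zeta$ whose matrix is known from the history, and the next state is independent of $\zeta$ given that history and action. Taking second moments gives $d_\Theta=\mathbb E\|y_t\|^2+\mathbb E\operatorname{tr}(I-\Pi_t)$, that is,
$$\mathbb E_P\|y_t\|^2=\mathbb E_P\operatorname{tr}\Pi_t\le dt.$$
The law of $z_t$ given $h_t$ is $\mathcal N(\hat z_t,I-C_t)$, where $\hat z_t=\psi(s_t)y_t$ and $C_t=\psi(s_t)\Pi_t\psi(s_t)^T$. As $y_t$ and $\Pi_t$ are determined before $s_t$ is drawn, the definition of $\lambda$ gives
$$\mathbb E_P\|\hat z_t\|^2\le\lambda dt,\qquad\mathbb E_P\operatorname{tr}C_t\le\lambda dt.\tag{13}$$

*Comparison of the laws.* Restrict all laws to the steps $0,\dots,t$, and put $\omega=\sum_{i\le t}\lambda di\le\lambda dt^2$. Let $\tilde P$ use the action kernels of $P$ before the first step $i$ with $\|C_i\|_{\rm op}>1/2$, and those of $P'$ from that step on. The laws $P$ and $\tilde P$ can be coupled to agree until that step. By Markov's inequality and (13), their total variation distance satisfies $\mathrm{TV}(P,\tilde P)\le2\omega$.

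For $0\le c\le1/2$, we have $-c-\log(1-c)\le c$. Before the switch, therefore,
$$\mathrm{KL}\big(\mathcal N(\hat z_i,I-C_i)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\big(\|\hat z_i\|^2+\operatorname{tr}C_i\big).$$
After the switch, the kernels of $\tilde P$ and $P'$ coincide. Since $\tilde P$ agrees with $P$ before the switch, the chain rule and (13) give $\mathrm{KL}(\tilde P\|P')\le\omega$. By Pinsker's inequality,
$$\mathrm{TV}(P,P')\le\min\{1,\ 2\omega+\sqrt{\omega/2}\}\le2\sqrt\omega\le2t\sqrt{d\lambda}.$$
The middle inequality follows by treating $\omega\le1/4$ and $\omega>1/4$ separately.

The expected rewards at time $t$ thus differ by at most $\Delta\min\{1,2t\sqrt{d\lambda}\}$. Summing with the weights $\gamma^t$, and using $\sum_tt\gamma^t\le(1-\gamma)^{-2}$, proves (6). The converse is shown in Appendix B.3. $\square$

### Property 5.1 (parabolic equation)

**Proof.** By (7), both $W$ and $WU$ are Gaussian convolutions of bounded functions. For $\tau>0$, they are real-analytic in $(y,\tau)$ and solve $\partial_\tau v=\frac12\operatorname{tr}(\Sigma\nabla^2v)$. Since $W>0$, the product rule gives
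$$\partial_\tau U=\tfrac12\operatorname{tr}(\Sigma\nabla^2U)+(\nabla\log W)^T\Sigma\nabla U.$$
By the chain rule and $M\Lambda M^T=\Sigma$,
$$\nabla u=M^T\nabla U,\qquad\operatorname{tr}(\Lambda\nabla^2u)=\operatorname{tr}(\Sigma\nabla^2U)+c^T\nabla U.$$
Substituting these identities and using $MM^+=I$ proves (8).

Suppose that $(\theta,\tau)$ is a local maximum of $u$, with value $u_0$. As $m$ is open near $\theta$, the function $v=W(U-u_0)$ has a local maximum equal to zero at $(m(\theta),\tau)$. After a linear change of variables, $v$ solves the standard heat equation. By the strong maximum principle, a solution on a cylinder that attains its maximum at an interior point is constant on the earlier part of the cylinder (Evans, 2010, Section 2.3.3). Hence $v$ vanishes on an open set, and everywhere by analyticity. So $u$ is constant. $\square$

### Property 5.2 (removal of local optima)

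**Proof.** Let $Q$ be the mixture for the Gaussian policy with mean $y$. Differentiating (7) gives $\nabla_yU=\sigma^{-2}\operatorname{Cov}_Q(x,F(x))$. Put $g=\nabla G(y)$ and write
$$F(x)=G(y)+g^T(x-y)+e(x),\qquad|e(x)|\le\delta+\tfrac L2\|x-y\|^2.$$
Item 2 of Theorem 1 gives $\mathbb E_Q(x_i-y_i)^4\le3\sigma^4/(1-\gamma)$ for each of the $N$ coordinates. By Minkowski's inequality and $\sqrt3/2\le1$,
$$\|e\|_{L^2(Q)}\le\delta+\frac{LN\sigma^2}{\sqrt{1-\gamma}}=\sigma\sqrt{1-\gamma}\;\varepsilon.$$
Let $v=\operatorname{Var}_Q(g^Tx/\|g\|)$. By (3), $v\ge(1-\gamma)\sigma^2$, so $\|e\|_{L^2(Q)}\le\sqrt v\,\varepsilon$. The Cauchy–Schwarz inequality then yields
$$\sigma^2\,\frac{g^T\nabla_yU}{\|g\|}\ \ge\ v\|g\|-\sqrt v\,\|e\|_{L^2(Q)}\ \ge\ v(\|g\|-\varepsilon)\ \ge\ (1-\gamma)\sigma^2(\|g\|-\varepsilon).\qquad\square$$

## B Description of the Extremal Environments

### B.1 Optimality of the Constants in Theorem 1

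There are two states, and the actions are $0$ and $1$. The agent starts in the first state, where the reward is one. Action $1$ keeps it there, and action $0$ sends it to an absorbing state with reward zero.

If $\pi$ plays action $1$ with probability $\epsilon\in(0,1)$, its return is $1/(1-\gamma\epsilon)$. The two deterministic choices have returns $1/(1-\gamma)$ and $1$. Any mixture with the return of $\pi$ must therefore choose action $1$ with probability $\epsilon'=(1-\gamma)\epsilon/(1-\gamma\epsilon)$. Consequently,
$$\frac{\epsilon'}{\epsilon}=\frac{1-\gamma}{1-\gamma\epsilon},\qquad\frac{1-\epsilon'}{1-\epsilon}=\frac1{1-\gamma\epsilon},\qquad\frac{\epsilon'(1-\epsilon')}{\epsilon(1-\epsilon)}=\frac{1-\gamma}{(1-\gamma\epsilon)^2}.$$
The limits $\epsilon\to0$ and $\epsilon\to1$ give the four constants.

Since $\epsilon'\ne\epsilon$, the mixture is not centered on the mean action. If instead the agent never leaves the first state and receives the reward $a$, then $\epsilon'=\epsilon$ is forced. No single mixture can therefore serve for all MDPs.

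### B.2 Necessity of Interpolation in Theorem 2

Let $\mathcal S=\{1,\dots,n\}$. As the image of $m$ is not dense, it misses a product $O_1\times\dots\times O_n$ of nonempty open sets.

The agent starts in state $1$. In a state $i<n$, it moves to $i+1$ if $a\in O_i$, and stays otherwise. State $n$ is absorbing. The reward is one if $s=n$ and $a\in O_n$, and zero otherwise.

A table earns a reward only if $x_i\in O_i$ for all $i$, so $f$ is identically zero. A nondegenerate Gaussian policy has return at least $\gamma^{n-1}\prod_i\pi(O_i|i)>0$.

### B.3 Optimality of the Rate in Theorem 3

Let $d=d_{\mathcal A}$, $\ell=\lfloor1/(1-\gamma)\rfloor\ge2$, and $\beta=\min\{\lambda,1/(d\ell^2)\}$.

**States and transitions.** Split the parameter coordinates into blocks indexed by $(t,j)$, with $0\le t\le2\ell$ and $1\le j\le d$, each of size $\lceil1/\lambda\rceil$. At time $t$, the environment draws vectors $e_{t,j}$ independently and uniformly among the signed basis vectors of the blocks $(\min\{t,2\ell\},j)$. The state records the time, all draws so far, and all past actions.

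**Policy.** Let $\mu_\theta(s)=\psi(s)\theta$, with $\theta=0$ and $\Lambda=I$. Row $j$ of $\psi(s_t)$ is $e_{t,j}$, except that for $\ell\le t<2\ell$ the first row is
$$\sqrt\beta\,\bar e+\sqrt{1-\beta}\,e_{t,1},\qquad\bar e=(d\ell)^{-1/2}\sum_{i<\ell}\sum_{j\le d}\operatorname{sign}(a_{i,j})\,e_{i,j},$$
with $\operatorname{sign}(0)=1$. The rows are orthonormal. The conditional mean of $\psi^T\psi$ at the next state is a diagonal matrix with entries at most $\lambda$, plus possibly $\beta\bar e\bar e^T$, which is supported on other blocks. The coherence is thus at most $\lambda$.

**Reward function.** Let $Z=\sum_{t=\ell}^{2\ell-1}a_{t,1}$. The reward is one if $t\ge2\ell$ and $Z>0$, and zero otherwise.

**Returns.** Under the Gaussian policy, $Z>0$ with probability $1/2$. Under a single draw $\zeta$, the variables $e_{t,j}^T\zeta$ with $t<2\ell$ are independent standard normals. We have $\bar e^T\zeta=\sqrt{d\ell}\,Y$, where $Y$ is the average of the absolute values of those with $t<\ell$. Hence
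$$Z=\ell\sqrt{\beta d\ell}\;Y+\sqrt{(1-\beta)\ell}\;Z',$$
where $Z'$ is a standard normal independent of $Y$.

Let $\Phi$ be the standard normal distribution function, and put $r=\ell\sqrt{d\beta}=\min\{1,\ell\sqrt{d\lambda}\}$. Using twice the concavity of $\Phi$ on $[0,\infty)$, and then $\mathbb E\,\Phi(|Z'|)=3/4$,
$$\mathbb P(Z>0)-\tfrac12\ \ge\ \mathbb E\,\Phi(rY)-\tfrac12\ \ge\ r\big(\mathbb E\,\Phi(Y)-\tfrac12\big)\ \ge\ \frac r4.$$
The two returns therefore differ by at least $\gamma^{2\ell}r/(4(1-\gamma))$. For $\gamma\ge1/2$, we have $\gamma^{2\ell}\ge\gamma^{2/(1-\gamma)}\ge1/16$ and $\ell\ge1/(2(1-\gamma))$. The difference is thus at least
$$\frac1{128(1-\gamma)}\min\Big\{1,\frac{\sqrt{d\lambda}}{1-\gamma}\Big\},$$
which is $1/256$ times the right side of (6). $\square$
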